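# The Linear Convergence Rate of ADMM on Quadratic Programs without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ADMM with a fixed penalty on a convex quadratic program in standard form, with $n$ variables and independent equality constraints. Near a unique, strictly complementary solution, its rate is known to be governed by the eigenvalues of one iteration matrix. In general, many iteration matrices meet at the limit. We show that they still control the asymptotic convergence factor $r$, without assuming uniqueness or strict complementarity. If $\kappa$ is their largest resolvent norm on the unit circle, after the eigenvalue 1 is removed, then $1-r\ge 1/(Cn\kappa)$ for an absolute constant $C$. For problems without a solution, the same bound holds for the approach to constant-step motion. For every large $n$, we construct strictly convex problems and starting points that attain this bound up to an absolute constant. Compared with the gap predicted by the eigenvalues alone, degeneracy costs at most a factor of order $n^2$, and it can cost a factor of order $n$.

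## 1 Introduction

The alternating direction method of multipliers (ADMM) is widely used in large convex optimization; see the survey [5]. We consider its convergence rate on the problem

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0,\tag{1}$$

where $x\in\mathbb R^n$, $Q$ is symmetric positive semi-definite, and $A$ has full row rank (it may have no rows). In terms of the sum $s_k$ of the primal and scaled dual iterates, a pass of ADMM reads

$$s_{k+1}=\tfrac12(s_k+R|s_k|)+h,\tag{2}$$

where $R$ is a symmetric contraction. This map is piecewise affine. Its linear parts are

$$T_F=\tfrac12\big(I+R(I-2F)\big),$$

where the diagonal 0/1 matrix $F$ flags the negative entries of $s_k$.

Boley [3, 4] introduced this description, up to an orthogonal similarity. He showed that near a unique, strictly complementary primal-dual solution the flags are constant, and convergence is linear at a rate governed by the eigenvalues of $T_F$ inside the unit circle. Liang, Fadili and Peyré [11] extended this to partly smooth problems, again under nondegeneracy.

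Without nondegeneracy, linear convergence follows from error bounds [9, 14, 13, 8]. A representative statement, specialized to (2), is the following [13, Theorems 2 and 4].

**Theorem 1.** Suppose (1) has an optimal solution, and let Fix be the set of fixed points of (2). There is a constant $H$, a maximum of Hoffman constants of the affine pieces, such that for all large $k$

$$\operatorname{dist}(s_k,\mathrm{Fix})\le H\|s_{k+1}-s_k\|,\qquad \operatorname{dist}(s_{k+1},\mathrm{Fix})\le(1-H^{-2})^{1/2}\operatorname{dist}(s_k,\mathrm{Fix}).$$

This gives an iteration count quadratic in the error-bound constant, as does the local analysis of degenerate problems in [8]. Neither result relates the rate to the spectra of the $T_F$. For linear programs, Liu, Lu and Ge [12] recently showed that the related method PDHG settles on one linear recurrence even at degenerate limits. For general continuous piecewise linear systems, on the other hand, the spectra of the pieces do not even decide stability [6].

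We determine how much of Boley's spectral description survives for an arbitrary problem (1). Every run of ADMM has the form

$$s_k=s_\infty+kd+e_k,\qquad e_k\to0,$$

where $d=0$ exactly when (1) has an optimal solution (Lemma 5). Let $I_+$, $I_-$ and $J$ be the sets of indices at which $s_\infty+kd$ is eventually positive, negative and zero. When $d=0$, the set $J$ is where strict complementarity fails at the limit.

Call a flag matrix *compatible* if it is 0 on $I_+$ and 1 on $I_-$. There are $2^{|J|}$ of these. Let $\Pi_F$ be the orthogonal projector onto $\ker(I-T_F)$, and put $T_F^\circ=T_F-\Pi_F$. With maxima over compatible $F$, define

$$\gamma=\max_F\ (\text{spectral radius of }T_F^\circ),\qquad \kappa=\max_F\max_{|\lambda|=1}\|(\lambda I-T_F^\circ)^{-1}\|.$$

Lemma 6 shows that $1/(1-\gamma)\le\kappa\le2n/(1-\gamma)$. The actual convergence factor is $r=\limsup_k\|e_k\|^{1/k}$. When $J$ is empty, Boley's argument gives $r\le\gamma$.

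**Theorem 2.** There is an absolute constant $C$ with the following property. For every problem (1), every penalty $\rho>0$ and every starting point, there is a $k_0$ such that

$$\|e_k\|\le C\sqrt n\,\exp\Big(-\frac{k-k_0}{Cn\kappa}\Big)\|e_{k_0}\|\qquad(k\ge k_0),$$

and

$$1-r\ \ge\ \frac1{Cn\kappa}\ \ge\ \frac{1-\gamma}{2Cn^2}.$$

**Theorem 3.** There is an absolute constant $C'$ such that, for every sufficiently large $n$ and every $\rho>0$, some problem (1) and some starting point satisfy

$$1-r\ \le\ \frac{C'}{n\kappa}\ \le\ \frac{C'(1-\gamma)}{n}.$$

The problem has $Q\succ0$ and no equality constraints, so its solution and multipliers are unique.

Thus the worst-case value of $(1-r)\kappa$ in dimension $n$ is of exact order $1/n$, and the inequality $r\le\gamma$ is false without strict complementarity. The constant $H$ in Theorem 1 can be as large as $\kappa$, already for $n=1$. Theorem 1 then guarantees a gap of order $\kappa^{-2}$, whereas the gap in Theorem 2 is linear in $\kappa^{-1}$.

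These results concern the final phase of the iteration, and we do not bound $k_0$. In terms of $\gamma$ alone, we leave open where the worst loss lies between $n$ and $n^2$.

Unmarked norms are Euclidean or spectral norms. Absolute values and real parts are taken entrywise.

## 2 ADMM Iteration

We use the unaccelerated method with a fixed penalty $\rho>0$.

**Algorithm 1: One Pass of ADMM**

Input: $z,u$.

1. Let $x$ minimize $\frac12x^TQx+c^Tx+\frac\rho2\|x-z+u\|^2$ subject to $Ax=b$.
2. Let $\hat z=\max\{0,x+u\}$ and $\hat u=x+u-\hat z$.

Output: $\hat z,\hat u$.

Put $M=(I+Q/\rho)^{-1}$. Step 1 gives $x=N(z-u)+h$, where

$$N=M-MA^T(AMA^T)^{-1}AM,\qquad h=MA^T(AMA^T)^{-1}b-Nc/\rho,$$

and $0\preceq N\preceq I$ [3, Lemma 3]. After the first pass, $s=z+u$ satisfies $|s|=z-u$. Since $\hat s=x+u$, we obtain (2) with $R=2N-I$. In this notation

$$T_F=N(I-F)+(I-N)F.$$

With $D=I-2F$, the matrix $D(N-F)$ used in [3] equals $DT_FD$.

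**Lemma 4.** For $z,v\in\mathbb R^n$, put $s=z-v$ and $s^+=Nz-(I-N)v$. Then $(s-s^+)^Ts^+\ge-z^Tv$. Equivalently,

$$\|s^+\|^2+\|s-s^+\|^2\le\|s\|^2+2z^Tv.$$

*Proof:* With $w=z+v$ we have $s^+=Nw-v$ and $s-s^+=z-Nw$. Hence $(s-s^+)^Ts^++z^Tv=w^T(N-N^2)w\ge0$. ∎

Given $I_+,I_-,J$, call a pair $(z,v)$ *admissible* if $v=0$ on $I_+$, $z=0$ on $I_-$, and $z,v\ge0$ on $J$. Averages of admissible pairs are admissible. Any two admissible pairs $(z,v)$ and $(z',v')$ satisfy $z^Tv'\ge0$.

Each $e\in\mathbb R^n$ has a unique admissible pair with $e=z-v$ and $z^Tv=0$, which we call its *split*. Using the split, define

$$\mathcal Te=Nz-(I-N)v=\tfrac12\big(e+R(z+v)\big).$$

The map $\mathcal T$ is positively homogeneous. For compatible $F$, it equals $T_F$ on the cone where $(I-2F)e\ge0$ on $J$. Lemma 4, applied to the difference of two splits, shows that $\mathcal T$ is nonexpansive.

The next lemma reduces ADMM to $\mathcal T$. A similar reduction for PDHG on linear programs appears in [1].

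**Lemma 5.** There are vectors $d,s_\infty$ such that $e_k=s_k-s_\infty-kd\to0$, and $d=0$ if and only if (1) has an optimal solution. For some $k_0$, we have $e_{k+1}=\mathcal Te_k$ for all $k\ge k_0$.

*Proof:* Kohlberg's theorem [10] states that for any nonexpansive piecewise affine map of $\mathbb R^n$ there are $s^\circ,d$ such that $s^\circ+td$ is mapped to $s^\circ+(t+1)d$ for all $t\ge0$. Apply it to (2). By nonexpansiveness, $s_k-kd$ is bounded. Also, $d=0$ exactly when (2) has a fixed point, and fixed points correspond to KKT points of (1).

Let $\phi(s)_j=\operatorname{sign}(d_j)s_j$ if $d_j\ne0$, and $\phi(s)_j=|s_j|$ otherwise. For bounded $s$ and large $t$, we have $|s+td|=\phi(s)+t|d|$. Taking $s=s^\circ$ shows that $R|d|=d$ and that $s^\circ$ is a fixed point of

$$s\mapsto\tfrac12(s+R\phi(s))+h-d.$$

The sequence $s_k-kd$ eventually follows this map, which is the average of the identity and a nonexpansive map. By the Krasnosel'skiĭ–Mann theorem [2], the sequence converges to a fixed point $s_\infty$. For large $k$, the difference $\phi(s_\infty+e_k)-\phi(s_\infty)$ equals $z+v$, where $(z,v)$ is the split of $e_k$. Subtracting the fixed point equation finishes the proof. ∎

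The upper bound in the next lemma is a simple case of an argument of Davies and Simon [7].

**Lemma 6.** We have $\gamma<1$ and $1/(1-\gamma)\le\kappa\le2n/(1-\gamma)$. For compatible $F$ and $|\lambda|>1$,

$$\|(\lambda I-T_F)^{-1}\|\le\Gamma(\lambda):=\max\{\kappa,|\lambda-1|^{-1}\}.$$

*Proof:* The matrix $T_F$ is the average of $I$ and a contraction, so 1 is its only possible eigenvalue of modulus 1. A contraction and its transpose have the same fixed vectors. Hence $T_F$ is the orthogonal direct sum of the identity on $\operatorname{range}\Pi_F$ and of $T_F^\circ$ on $\ker\Pi_F$. This gives $\gamma<1$ and, by the maximum principle, the last assertion. The lower bound on $\kappa$ holds because a norm dominates the spectral radius.

For $|\lambda|=1$, let $X=(I-\bar\lambda T_F^\circ)^{-1}$. Since $\|T_F^\circ\|\le1$, we have $X+X^*\succeq0$. In a Schur basis, $X$ is triangular with diagonal entries of modulus at most $1/(1-\gamma)$. The $2\times2$ principal minors of $X+X^*$ then bound every entry of $X$ by $2/(1-\gamma)$. So $\|X\|\le2n/(1-\gamma)$. ∎

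## 3 Fractional Flags

We will compare a switching trajectory with the powers of a single matrix whose flags may lie between 0 and 1. A *fractional flag matrix* is $F=\operatorname{diag}(f_j)$ with $f_j=0$ on $I_+$, $f_j=1$ on $I_-$, and $f_j\in[0,1]$ on $J$. The same formula defines $T_F$, which is still a contraction. The word "compatible" remains reserved for 0/1 flags.

The main step is to round fractional flags to compatible ones at a cost independent of $n$.

**Lemma 7.** Let $K$ be complex symmetric with $\operatorname{Re}K\succ0$. For every fractional $F$, the matrix $Y_F=(I-F)(K(I-F)+F)^{-1}$ exists, and for every $a\in\mathbb C^n$

$$\operatorname{Re}(a^*Y_Fa)\le4\|a\|^2\max_{F'\text{ compatible}}\|Y_{F'}\|.$$

*Proof:*

1. Write $z=(I-F)s$ and $v=-Fs$, so that $z^*v\le0$. The equation $(K(I-F)+F)s=a$ becomes $Kz=v+a$. If $a=0$, then $\operatorname{Re}(z^*Kz)\le0$, which forces $z=v=s=0$. So $Y_F$ exists, and $z=Y_Fa$.

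   Let primes denote the solution for another pair $F',a'$. The symmetry $z^TKz'=z'^TKz$ gives
   $$a^Tz'-a'^Tz=\sum_j(f_j-f_j')s_js_j'.\tag{3}$$
   Taking $F'=F$ shows that $Y_F$ is symmetric. Its Hermitian part is therefore real, and it suffices to prove the lemma for real $a$.

2. Fix a real $a=a'$, and write $y=a^Tz$ and $y'=a^Tz'$. Choose $F$ to maximize $\operatorname{Re}y$ over all fractional flags. By (3), $\partial y/\partial f_j=-s_j^2$. Hence $\operatorname{Re}s_j^2=0$ whenever $0<f_j<1$. At each such index there is a sign $\epsilon_j$ with $\bar s_j=-i\epsilon_js_j$.

3. Choose a sign $\omega$ with $\omega\operatorname{Im}y\le0$. Put $f_j'=(1+\omega\epsilon_j)/2$ when $0<f_j<1$, and $f_j'=f_j$ otherwise. Then $F'$ is compatible. The quantity $(1-f_j)f_j'+f_j(1-f_j')$ equals $\omega\epsilon_j(f_j'-f_j)$ at the rounded indices and zero elsewhere. By (3),
   $$z^*v'+v^*z'=i\omega\sum_j(f_j'-f_j)s_js_j'=i\omega(y-y').$$
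   Consequently
   $$z^*(K+K^*)z'=\bar y+y'+i\omega(y-y')=(1+i\omega)(\operatorname{Re}y-\omega\operatorname{Im}y)+(1-i\omega)y'.$$

4. We also have $0\le z^*(K+K^*)z\le2\operatorname{Re}y$, and similarly for $z'$. The Cauchy–Schwarz inequality for $K+K^*$ now gives
   $$\sqrt2\,(\operatorname{Re}y-|y'|)\le2\sqrt{|y'|\operatorname{Re}y}.$$
   This is impossible if $|y'|<\frac14\operatorname{Re}y$. ∎

**Lemma 8.** If $F$ is fractional and $|\lambda|=1+\delta$ with $0<\delta\le1$, then

$$\|(\lambda I-T_F)^{-1}\|\le9\sqrt{\Gamma(\lambda)/\delta}.$$

*Proof:* Put $\mu=2\lambda-1$, so that $|\mu|\ge1+2\delta$. Let $K=(\mu I-R)(\mu I+R)^{-1}$, which is complex symmetric. For $z=(\mu I+R)w$,

$$\operatorname{Re}(z^*Kz)=|\mu|^2\|w\|^2-\|Rw\|^2\ge4\delta\|w\|^2\ge\delta\|(I-K)z\|^2,\tag{4}$$

because $(I-K)z=2Rw$. In particular $\operatorname{Re}K\succ0$. Moreover,

$$\lambda I-T_F=\tfrac12(\mu I+R)(K(I-F)+F).$$

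Since $\|\frac12(\mu I+R)\|=\|\lambda I-(I-N)\|\le3$, Lemma 6 gives $\|Y_{F'}\|\le3\Gamma(\lambda)$ for compatible $F'$.

Let $s=(\lambda I-T_F)^{-1}\frac12(\mu I+R)a$, and define $z,v$ as in Lemma 7. That lemma gives

$$\operatorname{Re}(z^*Kz)\le\operatorname{Re}(z^*a)\le12\Gamma(\lambda)\|a\|^2.$$

Since $s=z-v=(I-K)z+a$, inequality (4) yields

$$\|(\lambda I-T_F)^{-1}\tfrac12(\mu I+R)\|\le1+\sqrt{12\Gamma(\lambda)/\delta}.$$

Replacing $(R,F)$ by $(-R,I-F)$ and exchanging $I_+$ with $I_-$ leaves all the matrices $T_F$ unchanged. So the same bound holds with $\mu I-R$ in place of $\mu I+R$. Add the two bounds, and use $|\mu|\ge1$ and $\Gamma(\lambda)/\delta\ge1$. ∎

A Parseval argument of Gearhart–Prüss type turns this into an estimate for powers.

**Lemma 9.** Let $T=T_F$ with $F$ fractional. For integers $0\le j\le\tau\le k$ with $\tau\ge\kappa$,

$$\|T^k-T^{k+j}\|\le300\sqrt{\tau/k}.$$

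*Proof:* Let $X=I-T^j$ and $|\lambda|=1+1/k$. Then $|1-\lambda^j|\le\min\{4,3\tau|\lambda-1|\}$, so $|1-\lambda^j|^2\Gamma(\lambda)\le16\tau$. By Lemma 8, the matrix

$$X(\lambda I-T)^{-1}=(1-\lambda^j)(\lambda I-T)^{-1}+\sum_{l=0}^{j-1}\lambda^{j-1-l}T^l$$

has norm at most $36\sqrt{\tau k}+3\tau\le39\sqrt{\tau k}$.

For a unit vector $x$, apply Parseval's identity on this circle to $X(\lambda I-T)^{-2}x$ and to $(\lambda I-T)^{-1}x$. We obtain

$$\sum_{l\ge0}(l+1)^2|\lambda|^{-2l-4}\|T^lXx\|^2\le39^2\tau k\sum_{l\ge0}|\lambda|^{-2l-2}\|T^lx\|^2\le\tfrac12\,39^2\tau k^2.$$

Since $T$ is a contraction, the terms with $l<k$ on the left sum to at least $k^3\|T^kXx\|^2/108$. ∎

## 4 ADMM as a Switched Matrix Recurrence

In this section we renumber the passes so that $k_0=0$. Thus $e_{k+1}=\mathcal Te_k$, and $\|e_k\|$ decreases to zero. Let $(z_k,v_k)$ be the split of $e_k$. For a window length $P$, put

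$$Z=\sum_{k=0}^{P-1}z_k,\qquad V=\sum_{k=0}^{P-1}v_k.$$

The number $Z^TV\ge0$ measures how much the coordinates in $J$ take both signs during the window. When it is small, one fractional matrix describes the whole window.

**Lemma 10.** There is a fractional $F$ such that

$$\sum_{k=0}^P\|e_k-T_F^ke_0\|^2\le2n\,Z^TV.$$

*Proof:* For $j\in J$, let $f_j=V_j/(Z_j+V_j)$, with $0/0=0$. Put $T=T_F$ and $g_k=Fz_k+(I-F)v_k$. Then $z_k=(I-F)e_k+g_k$ and $v_k=-Fe_k+g_k$, so

$$e_{k+1}=Te_k+Rg_k.$$

For $k<P$, the vector $g_k$ is nonnegative and vanishes wherever $f_j\in\{0,1\}$. Its coordinates satisfy

$$\sum_{k<P}(g_k)_j=2\sqrt{f_j(1-f_j)}\sqrt{Z_jV_j}.$$

Let $B=R(F-F^2)^{1/2}$, with columns $B_j$. Then

$$TT^T\preceq\tfrac12\big(I+R(I-2F)^2R\big)\preceq I-2BB^T.$$

Conjugating by $T^k$, summing over $k$ and taking traces gives $\sum_j\sum_{k\ge0}\|T^kB_j\|^2\le n/2$.

Now $e_k-T^ke_0=\sum_{l<k}T^{k-1-l}Rg_l$. Apply the triangle inequality in $\ell^2$ to the contributions of the individual entries $(g_l)_j$, and then Cauchy–Schwarz:

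$$\Big(\sum_{k=0}^P\|e_k-T^ke_0\|^2\Big)^{1/2}\le\sum_j2\sqrt{Z_jV_j}\Big(\sum_{k\ge0}\|T^kB_j\|^2\Big)^{1/2}\le\sqrt{2n\,Z^TV}.\qquad∎$$

When $Z^TV$ is large, a monotone quantity must drop. Define

$$E_k=\frac1P\sum_{j=1}^P\|e_{k+j}-e_k\|^2,\qquad\text{so that}\quad0\le E_k\le4\|e_k\|^2.$$

Comparing a trajectory with its own time shifts is also the idea behind the multipliers of Zames and Falb [15].

**Lemma 11.** $2Z^TV\le P(E_0-E_P)$.

*Proof:* Lemma 4, applied to the difference of two splits, gives

$$2(z_k^Tv_{k+j}+z_{k+j}^Tv_k)\le\|e_{k+j}-e_k\|^2-\|e_{k+j+1}-e_{k+1}\|^2.$$

Sum over $0\le k<P$ and $1\le j\le P$. All products on the left are nonnegative, and they include every nonzero product in the expansion of $Z^TV$. ∎

It remains to control time averages, which Lemma 9 does not do. Let $\mathcal C$ be the cone of fixed points of $\mathcal T$.

**Lemma 12.** For any admissible pair $(z,v)$, with $s,s^+$ as in Lemma 4,

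$$\operatorname{dist}(s,\mathcal C)\le4\kappa\|s-s^+\|+\sqrt{8\kappa\,z^Tv}.$$

If $s$ is a convex combination of the $e_k$, then $\operatorname{dist}(s,\mathcal C)=\|s\|$.

*Proof:*

1. The maps $\mathcal S=I-\mathcal T$ and $S_F=I-T_F$ are monotone. For $t\ge0$, let $x(t)$ be the unique solution of $x+t\mathcal Sx=s$. Monotonicity gives $(s-x)^T(x-w)\ge0$ for $w\in\mathcal C$. Hence
   $$t\|\mathcal Sx(t)\|=\|s-x(t)\|\le\operatorname{dist}(s,\mathcal C).$$

2. For compatible $F$, the path $x(t)$ equals the rational function $(I+tS_F)^{-1}s$ whenever the latter satisfies the sign conditions of $F$ on $J$. These conditions define finitely many closed intervals, which cover $[0,\infty)$. So $x(t)$ is continuous and piecewise smooth. On each piece, $y=-x'(t)$ satisfies
   $$y+tS_Fy=S_Fx=\mathcal Sx.\tag{5}$$
   Thus $y\in\operatorname{range}S_F=\ker\Pi_F$, which gives $\|y\|\le\kappa\|S_Fy\|$. Since $y^TS_Fy\ge0$, we also have $t\|S_Fy\|\le\|\mathcal Sx\|$. Therefore $\|x'(t)\|\le\kappa t^{-2}\operatorname{dist}(s,\mathcal C)$.

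3. It follows that $x(t)$ converges to a point of $\mathcal C$, and that $\operatorname{dist}(x(t),\mathcal C)\le(\kappa/t)\operatorname{dist}(s,\mathcal C)$. For $t=2\kappa$ and $x=x(t)$, this gives $\operatorname{dist}(s,\mathcal C)\le2\|s-x\|$.

4. Let $(z',v')$ be the split of $x$. Since $(z-z')^T(v-v')\le z^Tv$, Lemma 4 gives
   $$\big(s-s^+-(s-x)/t\big)^T(s-x)\ge-z^Tv.$$
   Hence $\|s-x\|\le t\|s-s^+\|+\sqrt{t\,z^Tv}$, which proves the first assertion.

5. For $w\in\mathcal C$, the distance $\|e_k-w\|$ decreases to $\|w\|$. So $2e_k^Tw\le\|e_k\|^2$, and scaling $w$ gives $e_k^Tw\le0$. This inequality passes to convex combinations, whose nearest point in $\mathcal C$ is therefore 0. ∎

### Convergence properties

*Proof of Theorem 2:* Set $L=616$, $\tau=L\lceil\kappa\rceil$ and $P=3L^2\tau$. Take $F$ from Lemma 10, and let $x_k=T_F^ke_0$. A bar denotes the average over the passes $k,\dots,k+\tau-1$. Consider indices $P/3\le k<2P/3$.

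By Lemma 9,

$$\|x_k-\bar x_k\|\le300\|e_0\|/L.$$

The pair $(\bar z_k,\bar v_k)$ is admissible and satisfies $\bar z_k^T\bar v_k\le Z^TV/\tau^2$. For this pair, $s=\bar e_k$ and $s-s^+=(e_k-e_{k+\tau})/\tau$. By Lemma 12,

$$\|\bar e_k\|\le8\|e_0\|/L+\sqrt{8Z^TV/\tau}.$$

Averaging does not increase the $\ell^2$ norm of a sequence. By Lemma 10, the squares of $\|(e_k-x_k)-(\bar e_k-\bar x_k)\|$ therefore sum to at most $8nZ^TV$ over our indices. There are at least $\tau$ such indices, so one of them satisfies

$$\|(e_k-x_k)-(\bar e_k-\bar x_k)\|\le\sqrt{8nZ^TV/\tau}.$$

Adding the three estimates at this index gives

$$\|e_P\|\le\|e_k\|\le\tfrac12\|e_0\|+2\sqrt{8nZ^TV/\tau}.$$

Square this and use Lemma 11. With $a=96L^2n$,

$$\|e_P\|^2\le\tfrac12\|e_0\|^2+a(E_0-E_P).$$

Let $\Psi_k=\|e_k\|^2+aE_k$, so that $\|e_k\|^2\le\Psi_k\le(1+4a)\|e_k\|^2$. The argument applies to a window starting at any pass, and shows that

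$$\Psi_{k+P}\le\Psi_k-\tfrac12\|e_k\|^2\le\Big(1-\frac1{2+8a}\Big)\Psi_k.$$

Since $P\le6L^3\kappa$ and $\|e_k\|$ is nonincreasing, this proves the bound on $\|e_k\|$. After enlarging $C$, it also gives $1-r\ge1/(Cn\kappa)$. The last inequality follows from Lemma 6. ∎

**Remark 13.** For a linear program nothing is lost: $\|e_{k+1}\|\le\gamma\|e_k\|$ for $k\ge k_0$. (Compare [12] for PDHG.)

Indeed, $Q=0$ makes $R$ orthogonal. Each compatible $T_F$ is then normal, its eigenvalues satisfy $|\lambda|^2+|1-\lambda|^2=1$, and $y^TS_Fy=\|S_Fy\|^2$. Put $H_0^2=1/(1-\gamma^2)$ and $g=\mathcal Sx(t)$. Equation (5) gives

$$\|g\|^2\le(H_0^2+2t+t^2)\|S_Fy\|^2,\qquad\frac{d}{dt}\|g\|^2=-2(1+t)\|S_Fy\|^2.$$

So $(H_0^2+2t+t^2)\|g\|^2$ is nonincreasing, and $\|s-x(t)\|=t\|g\|\le H_0\|\mathcal Ss\|$. Taking $s=e_k$ and $t\to\infty$ yields $\|e_k\|\le H_0\|e_k-e_{k+1}\|$. Lemma 4 now gives the claim.

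## 5 Example

We now prove Theorem 3. The example consists of weakly damped rotations, coupled through the degenerate coordinates. Every fixed choice of flags removes energy from every rotation. When the rotations combine into a narrow travelling pulse, however, the flags switch so that the loss is smaller by a factor of order $n$.

We first construct the pulse. Below, "avg" is the mean over a period $2\pi$.

**Lemma 14.** There is an absolute constant $C_1>0$ such that for every large $m$ there is a function $p(t)=2\sum_{j=1}^mp_j\cos jt$, with all $p_j>0$, having the following property. The Fourier coefficients $q_j=\operatorname{avg}_t q(t)\cos jt$ of the even function $q(t)=\operatorname{avg}_\beta|p(t)-p(\beta)|$ satisfy

$$q_j\ge(1-C_1/m)\,p_j\qquad(1\le j\le m).$$

*Proof:*

1. Let $\sigma$ be the sixfold convolution of the indicator function of $[-1/6,1/6]$. This B-spline is even, of class $C^4$, and supported on $[-1,1]$, and its Fourier transform is nonnegative. The odd function $\zeta=-\sigma'$ is positive on $(0,1)$, and $\zeta'(0)>0$. Put
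   $$a_j=\int_{(j-1)/m}^{(j+1)/m}\zeta\quad(j\in\mathbb Z),\qquad p_j=\frac{a_j}{2j}\quad(1\le j\le m).$$
   Then
   $$-p'(t)=\sum_{j=1}^ma_j\sin jt=\sin t\sum_{j\in\mathbb Z}\sigma(j/m)e^{ijt}.$$
   The last sum is nonnegative by Poisson summation, so $p$ decreases on $[0,\pi]$.

2. Differentiating the definition of $q$ now gives $q'=(1-2|t|/\pi)p'$ on $[-\pi,\pi]$. On this interval, $|t|=\frac2\pi\sum_{l\text{ odd}}l^{-2}(1-e^{ilt})$, where $l$ takes both signs. Comparing sine coefficients in $(p-q)'=(2|t|/\pi)p'$ yields
   $$2j(p_j-q_j)=\frac4{\pi^2m}\int_{(j-1)/m}^{(j+1)/m}\Lambda,\qquad\Lambda(x)=m\sum_{l\text{ odd}}\frac{\zeta(x)-\zeta(x+l/m)}{l^2}.$$
   It suffices to show that $\Lambda\le C_1\zeta$ on $[0,1+1/m]$.

3. The function $\Lambda$ is odd. Pairing $l$ with $-l$ and using $\zeta\in C^3$, we bound $|\Lambda'|$ by a constant times $m\sum_{l\ge1}l^{-2}\min\{1,l^2/m^2\}$. So $\Lambda$ is Lipschitz, uniformly in $m$. Also,
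   $$\Lambda(1)=-m\sum_{0<l<m,\ l\text{ odd}}\big(l^{-2}-(2m-l)^{-2}\big)\,\zeta(1-l/m).$$
   All summands are nonnegative. Those with $m/4\le l\le m/2$ show that $\Lambda(1)$ stays below a negative absolute constant for large $m$. Hence $\Lambda\le0$ on $[1-\delta,1+\delta]$ for an absolute $\delta\in(0,1)$. On $(0,1-\delta]$, the ratio $\Lambda(x)/x$ is bounded uniformly in $m$, and $\zeta(x)/x$ is bounded away from zero. ∎

Next we encode the pulse with $O(m)$ variables. Write vectors in $\mathbb C^{2m}$ as $m$ blocks of length two. Define a vector $\psi^\circ$ and diagonal matrices $\Omega,\Delta_0$ by their blocks:

$$\psi_j^\circ=\sqrt2\,p_j(1,-i)^T,\qquad\Omega_j=jI_2,\qquad(\Delta_0)_j=(q_j/p_j)I_2.$$

**Lemma 15.** For every $\ell\ge16m+1$ there is an $\ell\times2m$ matrix $G=G'+iG''$, with $G',G''$ real and with two-column blocks $G_j$, such that:

a. $G'^TG'=G''^TG''=I$.

b. $\operatorname{avg}_t\,e^{-it\Omega}G^T|\operatorname{Re}(Ge^{it\Omega}\psi^\circ)|=\Delta_0\psi^\circ$.

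c. $\sum_{l=1}^\ell\min\{(G_j'\xi)_l^2,(G_j''\xi)_l^2\}\ge\frac12$ for every $j$ and every unit vector $\xi\in\mathbb R^2$.

*Proof:* For angles $\alpha,\beta$, define a row $g=g'+ig''$ by the blocks

$$g_j'=\sqrt2(\cos j\alpha,\ \sin j\alpha),\qquad g_j''=\sqrt2(\sin j\beta,\ -\cos j\beta).$$

Then $\operatorname{Re}(ge^{it\Omega}\psi^\circ)=p(t-\alpha)-p(t-\beta)$. For independent uniform $\alpha,\beta$, we have the following three expectations.

- The matrices $g'^Tg'$ and $g''^Tg''$ have mean $I$.
- The vector $g_j^T|p(t-\alpha)-p(t-\beta)|$ has mean $\sqrt2\,q_je^{ijt}(1,-i)^T$. To see this, average its real part first over $\beta$, and its imaginary part first over $\alpha$.
- The product $(g_j'\xi)^2(g_j''\xi)^2$ has mean 1.

Consider the following $16m$ continuous real functions of $(\alpha,\beta)$:

- the sines and cosines of $l\alpha$ and $l\beta$, for $1\le l\le2m$;
- the products of a sine or cosine of $2j\alpha$ with a sine or cosine of $2j\beta$, for $1\le j\le m$;
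- the real and imaginary parts of the entries of $\operatorname{avg}_t e^{-it\Omega}g^T|p(t-\alpha)-p(t-\beta)|$.

By Carathéodory's theorem, their means are reproduced by $\ell$ nodes $(\alpha_l,\beta_l)$, possibly repeated, with positive weights $w_l$ summing to 1. Let $G$ have rows $\sqrt{w_l}\,g(\alpha_l,\beta_l)$. Parts (a) and (b) follow. So does (c), since $\min\{x,y\}\ge xy/2$ for $x,y\in[0,2]$. ∎

Given a large $n$, fix $m=\lfloor(n-1)/20\rfloor$, $\ell=n-4m$ and $G$. Put $\varepsilon=2C_1/m$ and $\Delta_1=\Delta_0+\varepsilon I$. By Lemma 14, $\Delta_1\succ I$. For a large integer $P$, let

$$\theta=2\pi/P,\qquad\nu=\theta^{3/2},\qquad r=1-\nu\varepsilon/2.$$

All $O$ and $o$ estimates below refer to $P\to\infty$ with $n$ fixed. We will use

$$\theta^2=o(\nu),\qquad\theta=o(\sqrt\nu),\qquad\sqrt\nu=o(\nu P),\qquad\nu P=2\pi\sqrt\theta=o(1).$$

For a complex diagonal matrix $\Delta$, put $W=e^{i\theta\Omega}(I-\nu\Delta/2)$, and consider the following recurrence on $\mathbb C^{2m}\times\mathbb R^\ell$:

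$$\psi_{k+1}=W\psi_k+\tfrac12\sqrt\nu\,G^T|y_k|,\qquad y_{k+1}=\tfrac12y_k+\tfrac12\sqrt\nu\operatorname{Re}(G\psi_k).\tag{6}$$

We analyze it by the classical method of averaging, choosing $\Delta$ so that the slow solution is exact.

**Lemma 16.** For large $P$ there is a diagonal $\Delta=\Delta_1+o(1)$ for which (6) has a solution such that $r^{-k}(\psi_k,y_k)$ is $P$-periodic and never zero.

*Proof:* Substitute $\psi_k=r^ke^{ik\theta\Omega}\chi_k$ and $y_k=\sqrt\nu\,r^k\eta_k$. With $\Phi_k=e^{-i(k+1)\theta\Omega}G^T|\eta_k|$, the recurrence becomes

$$2r\eta_{k+1}=\eta_k+\operatorname{Re}(Ge^{ik\theta\Omega}\chi_k),\tag{7}$$

$$\chi_{k+1}-\chi_k=\tfrac\nu2(\Phi_k-\Delta\chi_k+\varepsilon\chi_{k+1}).\tag{8}$$

Let $\mathcal B$ be the compact convex set of $P$-periodic sequences $\chi$ that have mean $\psi^\circ$ and satisfy $\max_k\|\chi_k-\psi^\circ\|\le\theta^{1/4}$. For $\chi\in\mathcal B$, equation (7) has the periodic solution

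$$\eta_k=\sum_{l\ge1}(2r)^{-l}\operatorname{Re}(Ge^{i(k-l)\theta\Omega}\chi_{k-l})=\operatorname{Re}(Ge^{ik\theta\Omega}\psi^\circ)+o(1),$$

uniformly in $k$ and $\chi$. By Lemma 15(b) and convergence of Riemann sums, the mean of $\Phi_k$ is $\bar\Phi=\Delta_0\psi^\circ+o(1)$. No entry of $\psi^\circ$ vanishes, so the equation $(\Delta-\varepsilon I)\psi^\circ=\bar\Phi$ defines a diagonal $\Delta=\Delta_1+o(1)$ that depends continuously on $\chi$.

With this $\Delta$, the right side of (8) has mean zero and is $O(\nu)$. It is therefore the sequence of increments of a unique periodic $\tilde\chi$ with mean $\psi^\circ$. Moreover, $\tilde\chi_k-\psi^\circ=O(\nu P)=O(\sqrt\theta)$. For large $P$, the map $\chi\mapsto\tilde\chi$ thus sends $\mathcal B$ continuously into itself. Brouwer's theorem gives a fixed point, which solves (7) and (8). ∎

Fix this $\Delta$, and define the real symmetric $n\times n$ matrix

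$$R=\begin{pmatrix}2\operatorname{Re}W-I&2\operatorname{Im}W&\sqrt\nu\,G'^T\\2\operatorname{Im}W&I-2\operatorname{Re}W&\sqrt\nu\,G''^T\\\sqrt\nu\,G'&\sqrt\nu\,G''&0\end{pmatrix}.$$

Let $I_+,I_-,J$ be its three blocks of indices. For $e=(\operatorname{Re}\psi,\operatorname{Im}\psi,y)$, the split has $z+v=(\operatorname{Re}\psi,-\operatorname{Im}\psi,|y|)$. Substitution shows that (6) is exactly $e_{k+1}=\mathcal Te_k$.

**Lemma 17.** For large $P$, we have $\|R\|<1$ and $\kappa\le5/\nu$.

*Proof:*

1. We have $\operatorname{Re}W=I-\nu\Delta_1/2+o(\nu)$ and $\operatorname{Im}W=o(\sqrt\nu)$. Divide the first block row and column of $I-R$ by $\sqrt\nu$. The result converges to
   $$\begin{pmatrix}\Delta_1&0&-G'^T\\0&2I&0\\-G'&0&I\end{pmatrix},$$
   which is positive definite because $\Delta_1\succ I=G'^TG'$. The same argument applies to $I+R$, using the second block and $G''$. Hence $\|R\|<1$.

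2. A compatible $T_F$ acts by (6) with $|y_k|$ replaced by $Dy_k$, where $D$ is a fixed diagonal sign matrix. Start this linear recurrence in the unit ball. It stays there by step 1, and the estimates below are uniform in the starting point and in $D$. We have
   $$y_k=2^{-k}y_0+\sqrt\nu\sum_{l=1}^k2^{-l}\operatorname{Re}(G\psi_{k-l})=O(2^{-k}+\sqrt\nu).$$
   The vectors $\chi_k=e^{-ik\theta\Omega}\psi_k$ satisfy
   $$\chi_{k+1}-\chi_k=-\tfrac\nu2\Delta\chi_k+\tfrac12\sqrt\nu\,e^{-i(k+1)\theta\Omega}G^TDy_k.\tag{9}$$
   So $\chi_k=\psi_0+o(1)$ for $k\le P$, and hence
   $$y_k=\sqrt\nu\big(\operatorname{Re}(Ge^{ik\theta\Omega}\psi_0)+o(1)\big)+O(2^{-k}).$$

3. Insert this in (9) and sum over $0\le k<P$. For $P>2m$, all nonzero frequencies sum to zero. We obtain
   $$\psi_P=(I+\tfrac12\nu PX)\psi_0+o(\nu P),\qquad y_P=o(\nu P),$$
   where $X$ is block diagonal with blocks $X_j=\frac12G_j^TDG_j-(\Delta_1)_j$. Each $X_j$ is complex symmetric, so its Hermitian part is $\operatorname{Re}X_j$. By $\Delta_1\succ I$ and Lemma 15(a) and (c),
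   $$\operatorname{Re}X_j\preceq-\tfrac12G_j'^T(I-D)G_j'-\tfrac12G_j''^T(I+D)G_j''\preceq-\tfrac12I.$$

4. It follows that $\|T_F^P\|\le1-\nu P/4+o(\nu P)\le1-\nu P/5$. Thus $\Pi_F=0$, and
   $$\kappa\le\max_F\sum_{k\ge0}\|T_F^k\|\le\frac{P}{\nu P/5}=\frac5\nu.\qquad∎$$

*Proof of Theorem 3:* Fix a large $P$, and let $N=(I+R)/2$. By Lemma 17, $0\prec N\prec I$. Let $s_\infty$ equal $1$ on $I_+$, $-1$ on $I_-$ and $0$ on $J$. Take no equality constraints, and set

$$Q=\rho(N^{-1}-I)\succ0,\qquad h=\tfrac12(s_\infty-R|s_\infty|),\qquad c=-\rho N^{-1}h.$$

ADMM for this problem is (2) with these $R$ and $h$, and $s_\infty$ is its fixed point.

Let $e_k$ be the solution from Lemma 16, multiplied by a positive constant so that $\|e_k\|<1$ for all $k\ge0$. Then $s_\infty+e_k$ keeps the signs of $s_\infty$ on $I_+$ and $I_-$. It is therefore a run of ADMM, with convergence factor exactly $r$. By Lemmas 17 and 6,

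$$1-r=\frac{C_1\nu}m\le\frac{5C_1}{m\kappa}\le\frac{5C_1(1-\gamma)}m.$$

Since $m=\lfloor(n-1)/20\rfloor$, the theorem follows. ∎
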